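# A SHORT PROOF OF ALMOST SURE $L_r$-NORM CONVERGENCE FOR DATA-BASED HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be the histogram of $n$ i.i.d. observations from a density $f$ on $R^d$, built on a data-dependent partition into $d$-dimensional intervals. Zhao, Krishnaiah and Chen showed that $\int|f_n-f|\to0$ a.s. if, almost surely, the cells shrink at almost every point and each bounded set meets only $o(n)$ of them. We give a short proof, which applies Hoeffding's inequality to a finite nonrandom family of sets. No symmetrization, Poissonization or Vapnik–Chervonenkis theory is needed. We then deduce their $L_r$ theorem, in which $f\in L_r$, the cells shrink, and $n^{1/d}$ times the infimum of the edge lengths tends to infinity a.s.

*AMS subject classifications:* Primary 62G07; secondary 60F15, 05C69.

*Key words and phrases:* Data-based histogram, dyadic interval, packing, strong consistency.

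## 1. INTRODUCTION AND SUMMARY

Let $X_1,X_2,\ldots$ be independent random vectors in $R^d$ with common distribution $F$ and density $f$, and let $F_n$ be the empirical distribution of the first $n$. We write $\lambda$ for Lebesgue measure, $\|\cdot\|_r$ for the norm of $L_r(\lambda)$, $D(A)$ for the diameter of $A$, and $Q_t=[-t,t]^d$. An *interval* is a set
$$[a_1,b_1)\times\cdots\times[a_d,b_d)\cap R^d,\qquad -\infty\le a_i<b_i\le\infty .$$

Convergence in norm is well understood for estimates whose smoothing is fixed in advance. See Devroye [6] for kernel estimates, and Abou-Jaoude [1] and Chen and Zhao [5] for ordinary histograms. A data-based histogram uses instead a countable partition $\Phi_n$ of $R^d$ into intervals, chosen after $X_1,\ldots,X_n$ are seen. With $I_n(x)$ the cell containing $x$, it is
$$f_n(x)=F_n(I_n(x))/\lambda(I_n(x)),\tag{1}$$
which is $0$ on cells of infinite volume. Let $C_{nt}$ be the number of cells meeting $Q_t$, and let $H_n$ be the infimum of the edge lengths of all cells.

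Chen and Rubin [3] gave conditions for $L_1$ convergence in probability. Chen, Davis and Rubin [2] treated cells whose edges have bounded ratios. Chen and Zhao [4] proved a.s. convergence for shrinking cells when $C_{nt}\log n/n\to0$ a.s. Zhao, Krishnaiah and Chen [15] removed the logarithm and also dealt with $r>1$. Our purpose is to give simpler proofs of their two theorems.

**THEOREM 1.** *Let $f_n$ be given by (1). Assume that*
$$\text{almost surely,}\quad D(I_n(x))\to0\ \text{ for $\lambda$-almost every }x,\tag{2}$$
$$C_{nt}/n\to0\quad\text{a.s., for every }t>0.\tag{3}$$
*Then $\|f_n-f\|_1\to0$ a.s.*

For a jointly measurable partition rule, the order of the two quantifiers in (2) is immaterial by Fubini's theorem.

**THEOREM 2.** *Let $f_n$ be given by (1), and let $1\le r<\infty$. Assume (2), $\int f^r<\infty$, and*
$$nH_n^d\to\infty\quad\text{a.s.}\tag{4}$$
*Then $\|f_n-f\|_r\to0$ a.s.*

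In [15], Theorem 2 carries the stronger assumption that the diameters of the cells meeting each $Q_t$ tend to zero uniformly.

The proof of Theorem 1 in [15] uses symmetrization as in Vapnik and Chervonenkis [14], a comparison of sampling with and without replacement, and Poissonization. The shortest treatment of this probabilistic part known to us is that of Lugosi and Nobel [10]. It rests on the Vapnik–Chervonenkis inequality and also allows other cell shapes. Both approaches require that the admissible partitions divide a sample in only $e^{o(n)}$ ways, and in [10] this is a hypothesis. For $k$ arbitrary intervals and $2n$ points, the immediate bound $(2n+1)^{2dk}$ brings back the logarithm. A sharper bound is stated without proof in [15, formula (15)]. The argument below needs no bound of this kind.

We start from the observation that only *deficits* of $F_n$ have to be controlled, so the cells may be replaced by smaller sets. We fill them, up to a small volume, with dyadic intervals of one common volume $1/K$, where $K$ is a small multiple of $n$. A cube contains only $e^{O(K)}$ disjoint families of such intervals, so a union bound finishes the proof. Section 2 carries this out, and Section 3 deduces Theorem 1. Section 4 obtains Theorem 2 from Theorem 1 by uniform integrability, without the fixed-grid theorem of [5] on which [15] relies.

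Apart from the Borel–Cantelli lemma, we quote one probabilistic fact, McDiarmid's inequality [11]. If a function $Y$ of $X_1,\ldots,X_n$ changes by at most $b$ when one argument is changed, then
$$P(Y-EY>s)\le\exp\{-2s^2/(nb^2)\},\qquad s>0.\tag{5}$$
Theorem 1 uses only the binomial case, due to Hoeffding [7].

## 2. AN INEQUALITY

**THEOREM A.** *Let $F$ have a density, let $Q=[-t,t)^d$ with $t>0$, and let $\varepsilon>0$. There is a $\delta>0$ with the following property. For all large $n$, outside an event of probability at most $e^{-n\varepsilon^2}$,*
$$F(U)-F_n(U)\le2\varepsilon$$
*simultaneously for all unions $U$ of at most $\delta n$ disjoint intervals contained in $Q$.*

This takes the place of the auxiliary inequality in Section 2 of [15]. That inequality is distribution-free, and we do not reprove it. Our $\delta$ may depend on $F$, which is harmless for Theorems 1 and 2.

Call an interval in $[0,1)^d$ *dyadic* if each of its factors has the form $[j2^{-l},(j+1)2^{-l})$ with integers $j,l\ge0$. Its *shape* is the vector of its edge lengths. Distinct dyadic intervals of the same shape are disjoint. For $K$ a power of two, let $\mathcal D_K$ be the finite set of dyadic intervals of volume $1/K$. A *packing* is a family of pairwise disjoint intervals, possibly empty.

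We count packings by the maximum-degree method of Kleitman and Winston [9], written as an induction. The closest earlier use of it known to us is by Tomon [13], who applied it to $s$-adic boxes of equal volume, with $s$ large compared with the number of shapes. Lemmas 1 and 2 follow his plan, but work in base two with a bound independent of the number of shapes. For dyadic tilings of the square, see Janson, Randall and Spencer [8].

**LEMMA 1.** *There is a constant $c=c(d)$ such that every family $S\subset\mathcal D_K$ of $m\ge1$ intervals has a member that meets at least $(m/(cK))^4$ members of $S$, itself included.*

*Proof.* By the Cauchy–Schwarz inequality on the unit cube,
$$\sum_{B,B'\in S}\lambda(B\cap B')=\int\Big(\sum_{B\in S}1_B\Big)^2\ge(m/K)^2 .$$
Hence some $B\in S$ satisfies
$$\sum_{B'\in S}K\lambda(B\cap B')\ge m/K.\tag{6}$$
Suppose that $B$ meets $q$ members of $S$. The terms of (6) not exceeding $1/q$ contribute at most $1$ in all.

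For any other term, $B\cap B'$ fills more than a fraction $1/q$ of both $B$ and $B'$. Each edge of $B'$ is then within a factor $q$ of the corresponding edge of $B$, which leaves at most $(1+2\log_2q)^d$ shapes for $B'$. The intervals of one shape are disjoint, so together they contribute at most $K\lambda(B)=1$. Therefore
$$m/K\le1+(1+2\log_2q)^d\le c\,q^{1/4}$$
for a suitable $c=c(d)$. ∎

**LEMMA 2.** *$\mathcal D_K$ contains at most $e^{CK}$ packings, where $C=\pi c$.*

*Proof.* Put $a_i=(cK/i)^2$ and $p_m=\prod_{i=1}^m(1+a_i)$, with $p_0=1$. We show by induction that any $m$ members of $\mathcal D_K$ contain at most $p_m$ packings. This is clear for $m=0$.

For $m\ge1$, Lemma 1 gives a member $B$ that meets $q\ge a_m^{-2}$ members. At most $p_{m-1}$ packings omit $B$, and at most $p_{m-q}$ contain it. Since the $a_i$ decrease,
$$p_m/p_{m-q}\ge(1+a_m)^q\ge1+qa_m\ge1+1/a_m .$$
Thus
$$p_{m-1}+p_{m-q}\le p_m\Big(\frac1{1+a_m}+\frac1{1+1/a_m}\Big)=p_m,$$
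which completes the induction. Finally, Euler's product for $\sinh$ gives
$$p_m\le\prod_{i=1}^\infty\Big(1+\frac{c^2K^2}{i^2}\Big)=\frac{\sinh(\pi cK)}{\pi cK}\le e^{\pi cK}.\qquad∎$$

*Proof of Theorem A.* By translation and scaling, we may take $Q=[0,1)^d$. For $n\varepsilon^2\ge C$, let $K$ be the power of two with
$$n\varepsilon^2/(2C)<K\le n\varepsilon^2/C .$$
By (5), $P(F(V)-F_n(V)>\varepsilon)\le e^{-2n\varepsilon^2}$ for each fixed Borel set $V$. So by Lemma 2, outside an event of probability at most $e^{CK-2n\varepsilon^2}\le e^{-n\varepsilon^2}$,
$$F(V)\le F_n(V)+\varepsilon\quad\text{for every union $V$ of a packing in }\mathcal D_K.\tag{7}$$

Since $F$ has a density, there is an $\eta\in(0,1)$ such that $\lambda(A)\le(2d+1)\eta$ implies $F(A)\le\varepsilon$. Set $\delta=\eta(\eta/2)^d\varepsilon^2/(2C)$, and let $U$ be a union of at most $\delta n$ disjoint intervals in $Q$. Discard those of volume less than $(2/\eta)^d/K$. Their total volume is at most $\delta n(2/\eta)^d/K\le\eta$.

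Let $I$ be a remaining interval, with edge lengths $\ell_1,\ldots,\ell_d$. Choose integer powers of two $s_i\in(\eta\ell_i/2,\eta\ell_i]$. Their product exceeds $(\eta/2)^d\lambda(I)\ge1/K$. Halve $s_1$ repeatedly until the product equals $1/K$. The dyadic intervals of shape $(s_1,\ldots,s_d)$ contained in $I$ belong to $\mathcal D_K$. They miss a length of at most $2s_i\le2\eta\ell_i$ along the $i$-th edge, and hence a volume of at most $2d\eta\lambda(I)$.

Doing this for every remaining $I$ produces a packing in $\mathcal D_K$ whose union $V$ satisfies $V\subset U$ and $\lambda(U\setminus V)\le(2d+1)\eta$. When (7) holds,
$$F(U)\le F(V)+\varepsilon\le F_n(V)+2\varepsilon\le F_n(U)+2\varepsilon.\qquad∎$$

## 3. PROOF OF THEOREM 1

Let $P_ng(x)$ be the average of $g$ over $I_n(x)$, taken as $0$ on cells of infinite volume. By Jensen's inequality, $P_n$ is a contraction on every $L_p$, $p\ge1$. Fix $Q=[-t,t)^d$ and $\varepsilon>0$.

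The bias is treated in the usual way, as in [15]. If $g$ is continuous with compact support, then (2) and bounded convergence give $\int_Q|g-P_ng|\to0$. Such functions are dense in $L_1$ and $P_n$ is a contraction, so
$$\int_Q|f-P_nf|\to0\quad\text{a.s.}\tag{8}$$

Let $W_n$ be the union of the cells $I$ that meet $Q$ and have $F(I)>F_n(I)$. Then $U_n=W_n\cap Q$ is a union of at most $C_{nt}$ disjoint intervals. By (3), Theorem A and the Borel–Cantelli lemma, almost surely for all large $n$,
$$\int_Q(P_nf-f_n)^+\le F(W_n)-F_n(W_n)\le F(Q^c)+F(U_n)-F_n(U_n)\le F(Q^c)+2\varepsilon.\tag{9}$$

Since $\int f_n\le1=\int f$, Scheffé's argument [12] gives
$$\tfrac12\|f_n-f\|_1\le\int(f-f_n)^+\le F(Q^c)+\int_Q|f-P_nf|+\int_Q(P_nf-f_n)^+ .$$
By (8) and (9), $\limsup\|f_n-f\|_1\le4F(Q^c)+4\varepsilon$ a.s. Let $t\to\infty$ and $\varepsilon\to0$ along sequences. ∎

## 4. PROOF OF THEOREM 2

As in [15], we compare $f_n$ with an estimate of nonrandom bandwidth. Here only an upper bound is needed. Put $h=n^{-1/d}$ and
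$$N_n(x)=\#\{i\le n:X_i\in x+Q_h\},\qquad S_ng(x)=n\int_{Q_h}g(x+y)\,dy,\qquad Z_n=(N_n-2S_nf)^+ .$$
Note that $EN_n(x)=S_nf(x)$, and that $\|S_ng\|_p\le2^d\|g\|_p$ for $p\ge1$.

**LEMMA 3.** *For every density $f$ and every $1\le p<\infty$, we have $\sup_n\|Z_n\|_p<\infty$ a.s.*

*Proof.* The variable $N=N_n(x)$ is binomial with mean $\mu=S_nf(x)$, so
$$E(Ne^N)=e\mu\{1+(e-1)\mu/n\}^{n-1}\le e\mu e^{2\mu}.$$
Since $Z_n(x)e^{Z_n(x)}\le Ne^{N-2\mu}$, integration over $x$ gives
$$E\int Z_ne^{Z_n}\le2^de.\tag{10}$$

Choose $\gamma$ with $z^p\le\gamma ze^{z/2}$ for all $z\ge0$, and put $L=4\log n$. Separating the cases $Z_n\le L$ and $Z_n>L$, we get
$$\int Z_n^p\le Y_n+\gamma n^{-2}\int Z_ne^{Z_n},\qquad\text{where } Y_n=\int\min(Z_n,L)^p .$$
By (10), the last term of the inequality has summable expectations, so it is a.s. bounded. Also by (10), $EY_n\le2^de\gamma$.

Changing one observation alters $N_n$ only on two cubes of volume $2^d/n$ each, and so changes $Y_n$ by at most $2^{d+1}L^p/n$. By (5), for $n\ge2$,
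$$P(Y_n>EY_n+1)\le\exp\{-2n/(4^{d+1}L^{2p})\}.$$
These probabilities are summable, so $Y_n$ is a.s. bounded too. ∎

*Proof of the theorem.* If an interval $I$ has all edges of length at least $s$, then
$$\lambda(I\cap(x+Q_s))\ge s^d\qquad\text{for }x\in I.\tag{11}$$
Taking $s=\min(H_n,1)$ shows that $C_{nt}\le(2t+2)^d/\min(H_n,1)^d$. Thus (4) implies (3), and Theorem 1 gives $\|f_n-f\|_1\to0$ a.s. Fix a sample sequence for which this holds, together with (4) and the conclusion of Lemma 3 for $p=2r$.

For large $n$ we have $H_n\ge h$. Applying (11) with $s=h$ at each observation in a cell $I$ gives $\int_IN_n\ge F_n(I)$. Hence
$$f_n\le P_nN_n\le2P_nS_nf+P_nZ_n .$$

Given $\varepsilon>0$, write $f=u+v$, where $v=\min(f,M)$ and $M$ is so large that $\|u\|_r\le\varepsilon$. Then $|f_n-f|\le f+f_n\le u_n+v_n$, where
$$u_n=u+2P_nS_nu,\qquad v_n=v+2P_nS_nv+P_nZ_n .$$
Here $\|u_n\|_r\le(1+2^{d+1})\varepsilon$. Moreover $\sup_n\|v_n\|_{2r}<\infty$, by Lemma 3 and because $v\in L_{2r}$.

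The functions $w_n=\min(|f_n-f|,v_n)$ therefore tend to zero in $L_1$ and are bounded in $L_{2r}$. By Hölder's inequality they tend to zero in $L_r$. Since $|f_n-f|\le u_n+w_n$,
$$\limsup_{n\to\infty}\|f_n-f\|_r\le(1+2^{d+1})\varepsilon .$$
Letting $\varepsilon\to0$ completes the proof. ∎

## REFERENCES

[1] ABOU-JAOUDE, S. (1976). Conditions nécessaires et suffisantes de convergence $L_1$ en probabilité de l'histogramme pour une densité. *Ann. Inst. H. Poincaré B* 12, 213–231.

[2] CHEN, J., DAVIS, B., and RUBIN, H. (1986). How non-uniform can a uniform sample be: a histogram approach. *Probab. Theory Related Fields* 73, 245–254.

[3] CHEN, J., and RUBIN, H. (1984). On the consistency property of the data-based histogram density estimator. Tech. Report 84-11, Purdue University.

[4] CHEN, X. R., and ZHAO, L. C. (1987). Almost sure $L_1$-norm convergence for data-based histogram density estimates. *J. Multivariate Anal.* 21, 179–188.

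[5] CHEN, X. R., and ZHAO, L. C. (1987). Necessary and sufficient conditions for the convergence of integrated and mean-integrated $r$-th order error of histogram estimates. Tech. Report 87-07, Center for Multivariate Analysis, University of Pittsburgh.

[6] DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* 11, 896–904.

[7] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[8] JANSON, S., RANDALL, D., and SPENCER, J. (2002). Random dyadic tilings of the unit square. *Random Structures Algorithms* 21, 225–251.

[9] KLEITMAN, D. J., and WINSTON, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41, 167–172.

[10] LUGOSI, G., and NOBEL, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* 24, 687–706.

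[11] McDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

[12] SCHEFFÉ, H. (1947). A useful convergence theorem for probability distributions. *Ann. Math. Statist.* 18, 434–438.

[13] TOMON, I. (2022). Lower bounds for piercing and coloring boxes. arXiv:2209.09887.

[14] VAPNIK, V. N., and CHERVONENKIS, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.

[15] ZHAO, L. C., KRISHNAIAH, P. R., and CHEN, X. R. (1987). Almost sure $L_r$-norm convergence for data-based histogram density estimates. Tech. Report 87-30, Center for Multivariate Analysis, University of Pittsburgh. Journal version: *Theory Probab. Appl.* 35 (1990), 396–403. Section and formula numbers refer to the report.
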